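# Functional Polynomial Regression When Only the Observed Marginals Are Gaussian

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the regression of a scalar response on a polynomial of order $p\ge2$ in a functional predictor, measured with normal errors at $N$ random times per subject. Instead of a Gaussian predictor, we assume only what these measurements can confirm: that its $N$-variate marginals are normal. For every continuous covariance, the model is then identified if $N>p$. For covariances satisfying a localization condition, including that of Brownian motion, we find the minimax rate for a fixed, sufficiently large block of principal component coefficients of the leading kernel, over conditional mean models with bounds on the kernel norms and on the fourth moment of the response. These coefficients are not identified if $N\le p$. The rate is $(\log n)^{-(N-p+1)/2}$ if $p<N<2p$, and $n^{-1/2}$ if $N\ge 2p$. In particular, quadratic regression with three measurements has rate $1/\log n$. In this case the lower bound persists under independent normal response errors, and holds locally at a fully Gaussian model.

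*Some key words:* Exponential tilting; Functional data analysis; Identification at infinity; Minimax lower bound; Quadratic regression; Sparse design.

## 1. INTRODUCTION

In many longitudinal studies a trajectory is recorded only a few times per subject, and it is customary to compensate by treating the trajectory as a Gaussian process (Yao et al., 2005). The recordings can support only part of this assumption. With three visits per subject, for instance, one can check that all triples of values are jointly normal, but no quadruple is ever seen. We ask how much of the theory of functional polynomial regression survives when only the checkable part is assumed.

For estimation in the functional linear model the distinction is unimportant. Optimal rates for fully observed predictors (Hall & Horowitz, 2007) have been extended to dense designs by Zhou et al. (2023) and to sparse designs by Yan & Yao (2026). The last of these papers obtains polynomial minimax rates with a fourth moment inequality in place of normality.

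Polynomial models were introduced by Yao & Müller (2010); see Horváth & Reeder (2013) for testing and Holzleitner & Pereverzyev (2024) for regularization with fully observed curves. For sparse designs, Yao & Müller estimate the quadratic kernel under moment conditions on the principal component scores $\xi_k$, including $E(\xi_k^4)=3\{E(\xi_k^2)\}^2$, and reserve Gaussianity for prediction. One might expect exact normality of all observed vectors to be more than enough for accurate estimation.

We show that this is not so. For a class of covariances that includes Brownian motion, normal pairs do not identify the quadratic kernel. Normal triples identify it, but the minimax error for finitely many of its coefficients is of order $1/\log n$, even when the covariance is known and there is no measurement error. Normal quadruples give the rate $n^{-1/2}$. For polynomials of order $p$ there are $p-1$ intermediate cases, each with its own power of $\log n$, and we determine all of them in the conditional mean model.

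Non-Gaussian processes with Gaussian marginals of a given order are well known. The weak Brownian motions of Föllmer et al. (2000) are the closest precedent for our predictors; see also Parthasarathy (2012). Here the joint laws with a response must be matched as well, while the regression remains exactly polynomial. Failures of identification caused by seeing few coordinates appear in Cesa-Bianchi et al. (2011) for linear regression and in Shirota (2026) for binary longitudinal data. Our intermediate regime is an instance of identification at infinity, familiar from econometrics (Chamberlain, 1986; Khan & Tamer, 2010). Its logarithmic rates do not come from deconvolution, unlike those of Fan & Truong (1993). To our knowledge, neither this regime nor its rates have been described before.

## 2. POLYNOMIAL REGRESSION WITH NORMAL MARGINALS

### 2·1. *Model and observations*

Let $X$ be a measurable process on $[0,1]$ with mean zero and continuous covariance $G$. We also write $G$ for the covariance operator, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. Inner products and unsubscripted norms are those of $L^2([0,1]^j)$. We call $X$ *$N$-normal* if $\{X(t_1),\ldots,X(t_N)\}$ is normal for all $t_1,\ldots,t_N$. Throughout, $X^\circ$ denotes a centred Gaussian process with covariance $G$.

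The polynomial model of order $p\ge2$ is
$$
E(Y\mid X)=f(X),\qquad f(x)=\sum_{j=0}^p\langle\gamma_j,x^{\otimes j}\rangle , \tag{1}
$$
where $\gamma_j$ is symmetric and lies in the closed span of the functions $\phi_{k_1}\otimes\cdots\otimes\phi_{k_j}$. A further subscript $K$ denotes projection onto those with $k_1,\ldots,k_j\le K$. The integer $K$ never exceeds the rank of $G$.

For independent copies $(X_i,Y_i)$, the data are the responses $Y_i$, the times $T_{il}$ and
$$
U_{il}=X_i(T_{il})+\varepsilon_{il}\qquad(i=1,\ldots,n;\ l=1,\ldots,N). \tag{2}
$$
The times are uniform on $[0,1]$, and the errors are centred normal with variance $\sigma^2\ge0$. They are independent of each other and of the $(X_i,Y_i)$.

The times and measurements have the same law as under $X^\circ$ if and only if $X$ is $N$-normal. Indeed, dividing by the characteristic function of the errors gives normality at almost all $(t_1,\ldots,t_N)$, and mean square continuity gives it everywhere. Thus $N$-normality is exactly the part of Gaussianity that is visible in the predictor data.

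For $L>0$, let $\mathcal P_{p,N}$ be the class of laws of $(X,Y)$ satisfying (1) for which $X$ is $N$-normal with mean zero and covariance $G$, $\max_j\|\gamma_j\|\le L$ and $E(Y^4)\le L^4$.

It is convenient to reparameterize through
$$
\bar f(x)=E f(x+X^\circ)=\sum_{j=0}^p\langle\bar\gamma_j,x^{\otimes j}\rangle .
$$
Here $\bar\gamma_j$ is $\gamma_j$ plus multiples of contractions of $\gamma_{j+2},\gamma_{j+4},\ldots$ with $G$. This triangular relation is continuously invertible, and $\bar\gamma_p=\gamma_p$. If $N\ge p$, then $\bar\gamma_0=E(Y)$. In the quadratic model, $\bar\gamma_1$ and $\bar\gamma_2$ are the usual linear and quadratic parameter functions.

### 2·2. *Information in the tails*

Take $p=2$ and $N=3$, and put $x=E\{X\mid X(s),X(t)\}$. Then
$$
E\{Y\mid X(s),X(t)\}=f(x)+\big\langle\gamma_2,\operatorname{cov}\{X\mid X(s),X(t)\}\big\rangle .
$$
Normality of triples makes $x$ the usual linear function of $X(s)$ and $X(t)$, and it fixes the conditional variances. The conditional covariances remain unknown, but the Cauchy–Schwarz inequality bounds them. The observable regression is therefore a quadratic plus an unknown bounded function, and $\gamma_2$ can be read from its growth at infinity. The largest squared measurements in a sample are of order $\log n$, which suggests the rate $1/\log n$. Section 4 gives the precise statements.

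## 3. ESTIMATION BY EXPONENTIAL TILTING

Let $N>p$, and suppose first that $G$ and $\sigma^2$ are known. Fix a finite set $\mathcal V\subset\mathbb R$ and weights $\pi_v$ with
$$
\sum_{v\in\mathcal V}\pi_vv^l=1(l=1)\qquad(l=0,\ldots,p).
$$
Such weights exist for any $p+1$ distinct nodes. For $p=2$ one can take $\pi_{\pm1}=\pm1/2$.

For $1\le j\le p$ and $t\in[0,1]^j$, let $\Sigma_t=\{G(t_l,t_{l'})\}_{l,l'\le j}+\sigma^2I$, and define
$$
\Psi_R(u,t)=R^{-j}\sum_{v\in\mathcal V^j}\pi_{v_1}\cdots\pi_{v_j}\exp\big(Rv^Tu-R^2v^T\Sigma_tv/2\big).
$$
Let $U_i$ and $T_i$ consist of the first $j$ measurements and times of subject $i$. We estimate $\bar\gamma_{j,K}$ by
$$
\hat\gamma_{j,K}=\sum_{k_1,\ldots,k_j\le K}\Big\{\frac1{j!\,n}\sum_{i=1}^nY_i\Psi_R(U_i,T_i)\prod_{l=1}^j\frac{\phi_{k_l}(T_{il})}{\lambda_{k_l}}\Big\}\,\phi_{k_1}\otimes\cdots\otimes\phi_{k_j}. \tag{3}
$$
For $j=2$ and $R\to0$, the weight $\Psi_R$ tends to $u_1u_2-G(t_1,t_2)$, which gives the moment equation underlying the sparse-design estimator of Yao & Müller (2010). We instead let $R$ grow, so that the weight moves to subjects with extreme measurements. Put $C_0=3\max_{j,t,v}v^T\Sigma_tv$ and
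$$
R_n^2=1+c_0\log n,\qquad 0<c_0\le 1/(2C_0).
$$

## 4. THEORETICAL PROPERTIES

Write $r=N-p+1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. All proofs are in the Appendix.

**THEOREM 1.** *Let $G$ be any continuous covariance, $N>p$ and $1\le j\le p$. Under (2), uniformly over $\mathcal P_{p,N}$, $K$ and $n\ge2$, the estimator (3) satisfies*
$$
E\|\hat\gamma_{j,K}-\bar\gamma_{j,K}\|\le
\begin{cases}
C\lambda_K^{-j}\{(\log n)^{-r/2}+K^{j/2}n^{-1/4}\}, & j\ge r,\ R=R_n,\\[2pt]
C\lambda_K^{-j}K^{j/2}n^{-1/2}, & j<r,\ R=1.
\end{cases}
$$

Letting $K$ increase slowly to the rank of $G$, and estimating $\bar\gamma_0$ by the sample mean, gives consistent estimators of all the kernels. In particular, $f$ is identified whenever $N>p$. For fixed $K$, the logarithmic rate is retained in probability if the mean, covariance, error variance and eigencomponents are replaced by estimates converging uniformly at any polynomial rate; see Appendix A1.

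The lower bounds use the following localization condition, in which $J=\max(86,\,p+2^pp^2)$.

**(C)** There are $b_1,\ldots,b_J\in L^2[0,1]$ such that $\langle b_i,Gb_j\rangle=1(i=j)$ and the functions $\psi_j=Gb_j$ have pairwise disjoint supports.

Condition (C) holds whenever the range of $G$ contains $C_c^\infty(0,1)$. To see this, choose nonzero $\psi_j$ successively in disjoint intervals, with $\psi_j$ orthogonal to $b_1,\ldots,b_{j-1}$, and normalize. Examples are Brownian motion, where $b=-\psi''$, and the covariance $e^{-|s-t|}$, where $b=(\psi-\psi'')/2$. Another is any continuous covariance with the trigonometric eigenbasis and eigenvalues bounded below by a multiple of a negative power of the frequency.

Let $K_0$ be the least $K$ such that each of $b_1,\ldots,b_p$ has a nonzero projection onto the span of $\phi_1,\ldots,\phi_K$. For Brownian motion, choosing $\psi_j\ge0$ gives $K_0=1$.

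**THEOREM 2.** *Assume (2) and (C), and fix $p\ge2$, $N\ge1$ and $K\ge K_0$. As $n\to\infty$,*
$$
\inf_{\tilde\gamma}\sup_{\mathcal P_{p,N}}E\|\tilde\gamma-\gamma_{p,K}\|\asymp
\begin{cases}
1,& N\le p,\\
(\log n)^{-(N-p+1)/2},& p<N<2p,\\
n^{-1/2},& N\ge2p,
\end{cases}
$$
*where the estimators may use $G$ and $\sigma^2$. If $N\le p$, two members of $\mathcal P_{p,N}$ with different $\gamma_{p,K}$ give the same law of the data.*

Projection does not increase the loss, so the lower bounds also apply to the whole kernel $\gamma_p$. For Brownian covariance, the theorem gives the exact rate for the single coefficient $\langle\gamma_p,\phi_1^{\otimes p}\rangle$.

The proof of Theorem 2 uses response errors that depend on $X$, as (1) permits. In the quadratic case with three measurements this is unnecessary, and one of the two competing models can be taken to be Gaussian.

**THEOREM 3.** *Assume (2) and (C), with $p=2$ and $N=3$. There exist a quadratic functional $f^\circ$, a constant $\theta_0>0$ and, for every $\delta>0$, a centred $3$-normal process $X^\delta$ with covariance $G$, with the following property. For any law of an independent response error $\epsilon$, the samples of size $n$ generated by*
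$$
Y=f^\circ(X^\circ)+\epsilon
\qquad\text{and by}\qquad
Y=f^\circ(X^\delta)+\delta\langle b_1,X^\delta\rangle\langle b_2,X^\delta\rangle+\epsilon
$$
*are within total variation distance $n\exp(-\theta_0/\delta)$.*

Take $\epsilon$ normal and $\delta=\theta_0/(2\log n)$, and multiply $Y$ by a small constant so that both models lie in $\mathcal P_{2,3}$. The distance is then at most $1/n$, so the minimax rate remains $1/\log n$ under independent normal errors.

Theorem 3 also shows that no diagnostic can repair the problem, even one that uses the responses. Suppose a confidence set for $\gamma_{2,K}$, with $K\ge K_0$, has 95% coverage over the members of $\mathcal P_{2,3}$ with independent normal errors. Under the fixed Gaussian model it contains both kernels with probability at least $0.9-1/n$. Its diameter is then at least $c/\log n$, although the predictor really is Gaussian.

## 5. DISCUSSION

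The estimator (3) uses only $p$ measurements per subject, and $N$ enters its analysis only as the order of normality. For a Gaussian predictor it therefore attains the rate $n^{-1/2}$ for fixed $K$ as soon as $N\ge p$. In the setting of Theorem 2 with $p\le N<2p$, this accuracy depends on a part of the Gaussian assumption that the predictor data cannot reveal.

The results also limit how far the moment conditions of Yao & Müller (2010) can be weakened. Take $G=\sum_{j\le J}\psi_j\otimes\psi_j$, where the $\psi_j$ are smooth, with disjoint supports and distinct nonzero norms. Then (C) holds with $b_j=\psi_j/\|\psi_j\|^2$. In our constructions the scores are then normal, and any $N$ of them are independent. For $N\ge2$ they satisfy the kurtosis condition, as well as condition (A1) of the 2009 manuscript of that paper, which factorizes moments of two scores at a time.

These conditions alone therefore cannot give consistency for $N=2$, or a uniform rate better than $1/\log n$ for $N=3$. The explicit solution of the normal equations in that paper also requires moments involving three and four distinct scores to factorize. With that reading of (A1), there is no conflict with our bounds.

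Two questions are left open. We have proved the logarithmic lower bound under independent response errors only for $(p,N)=(2,3)$. We have also not determined sharp rates for the untruncated kernel over smoothness classes, where the decay of $\lambda_K$ matters.

## APPENDIX

### A1. *The upper bound*

**LEMMA 1.** *Under the conditions of Theorem 1, for $R\ge1$ and $t\in[0,1]^j$,*
$$
\big|E\{Y\Psi_R(U,T)\mid T=t\}-j!\,(G^{\otimes j}\bar\gamma_j)(t)\big|\le CR^{-r}\,1(j\ge r).
$$

*Proof.* For $a\in\mathbb R^j$, let $E_a$ denote expectation under the probability measure with density proportional to $\exp\{\sum_la_lX(t_l)\}$. Integrating out the measurement errors gives
$$
E\{Y\exp(a^TU-a^T\Sigma_ta/2)\mid T=t\}=E_af(X).
$$
Put $x_a=\sum_la_lG(t_l,\cdot)$. Any $N-j$ values of $X$ are jointly normal with $X(t_1),\ldots,X(t_j)$. Under the tilted measure, $X-x_a$ is therefore $(N-j)$-normal with mean zero and covariance $G$.

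Let $M_l=E_a(X-x_a)^{\otimes l}$ and $M_l^\circ=E(X^\circ)^{\otimes l}$. These agree for $l\le N-j$. Since $N-j\ge1$, Hölder's inequality bounds each $M_l$ pointwise, uniformly in $a$ and $t$. Hence
$$
E_af(X)-\bar f(x_a)=\sum_{k=0}^p\ \sum_{N-j<l\le k}\binom kl\big\langle\gamma_k,\;x_a^{\otimes(k-l)}\otimes(M_l-M_l^\circ)\big\rangle .
$$
The sum is empty if $j<r$. Otherwise it is at most $C(1+|a|)^{j-r}$ in absolute value, because $k-l\le p-(N-j+1)=j-r$.

Now set $a=Rv$ and apply the weights $R^{-j}\pi_{v_1}\cdots\pi_{v_j}$. The remainder contributes at most $CR^{-r}$. From the polynomial $a\mapsto\bar f(x_a)$, which has degree at most $p$, the weights extract exactly the coefficient of $a_1\cdots a_j$. This coefficient is $j!\,(G^{\otimes j}\bar\gamma_j)(t)$. □

*Proof of Theorem 1.* By Lemma 1 and Bessel's inequality, the bias of (3) has norm at most $C\lambda_K^{-j}R^{-r}1(j\ge r)$.

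If $Z$ is centred normal with variance $s^2$, then $E\exp\{4(Z-s^2/2)\}=e^{6s^2}$. The Cauchy–Schwarz inequality thus gives $E(Y^2\Psi_R^2\mid T)\le C\exp(C_0R^2)$. Since the times are uniform, each of the $K^j$ coefficients in (3) has variance at most $C\lambda_K^{-2j}n^{-1}\exp(C_0R^2)$. The result follows from $\exp(C_0R_n^2)\le Cn^{1/2}$. □

Suppose now that the mean, $G$, $\sigma^2$ and the first $K$ eigenpairs are estimated with uniform error $O_p(n^{-\nu})$, where $0<\nu\le1$ and $K$ is fixed. Centre the measurements and substitute the estimates in (3). Each exponential changes by a factor $1+O_p(n^{-\nu}\log n)$, uniformly in $i$, and each product of eigenfunctions and inverse eigenvalues changes by $O_p(n^{-\nu})$. The mean of $|Y_i|$ times the original exponential is at most $Cn^{C_0c_0}$. For $c_0\le\nu/(2C_0)$, the estimator therefore changes by $O_p(n^{-\nu/2}\log n)$.

### A2. *Two reductions for the lower bounds*

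Let $P$ be the standard normal law of $\zeta\in\mathbb R^J$, and write $\zeta_S$ for the coordinates indexed by $S$. We may assume that the $b_j$ lie in the closed span of the $\phi_k$.

**LEMMA 2.** *Assume (C). Suppose that any $N$ coordinates of $\zeta$ are independent standard normal, and that $E(Y\mid\zeta)=f_*(\zeta)$ is a polynomial of degree at most $p$. Then there is a centred $N$-normal process $X$ with covariance $G$ such that*
$$
E(Y\mid X)=f_*(\langle b_1,X\rangle,\ldots,\langle b_J,X\rangle).
$$
*For two such laws of $(\zeta,Y)$, the total variation distance between the resulting samples is at most $n$ times the largest distance between the laws of $(\zeta_S,Y)$ with $|S|\le N$.*

*Proof.* Take $X^\circ$ independent of $(\zeta,Y)$. The variables $\langle b_j,X^\circ\rangle$ are independent standard normal, and they are independent of $X^\perp=X^\circ-\sum_j\langle b_j,X^\circ\rangle\psi_j$. Set
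$$
X=X^\perp+\sum_j\zeta_j\psi_j .
$$
Then $\langle b_j,X\rangle=\zeta_j$, so observing $X$ is equivalent to observing $(\zeta,X^\perp)$. This gives the regression function.

At any $N$ given times, at most $N$ of the $\psi_j$ are nonzero. The values of $X$ at these times thus involve only some $\zeta_S$ with $|S|\le N$, and they have the same law as the values of $X^\circ$. Given the times, a subject's data arise from $(\zeta_S,Y)$ through a Markov kernel common to both models. The last assertion follows. □

Call $h\in L^1(P)$ *null* if $E_P(h\mid\zeta_S)=0$ whenever $|S|\le N$, including $S=\emptyset$. We use the projection of Hoeffding (1948),
$$
\Pi h=\sum_{|S|\le N}\ \sum_{S'\subset S}(-1)^{|S|-|S'|}E_P(h\mid\zeta_{S'}).
$$
It is bounded on $L^1(P)$ and on $L^\infty(P)$, it annihilates null functions, and $h-\Pi h$ is always null. Subscripted norms below refer to $P$. The next lemma turns an identity between conditional means into a comparison of entire joint laws.

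**LEMMA 3.** *Let $f_0$ and $g$ be polynomials and $0<\delta\le1$. Suppose that $q-1$, $h$ and $D$ are null, that $q\ge1/2+|h|$, and that $\|q\|_8+\|D\|_7\le M$. Put*
$$
\rho=\delta gq+f_0h-D .
$$
*Then there are laws $Q_\pm$ of $(\zeta,Y)$ under which $\zeta$ has $P$-density $q\pm h$ and $E(Y\mid\zeta)=f_0\pm\delta g$. The moments $E(Y^4)$ are bounded in terms of $M,f_0,g,J$ and $N$ only. For $|S|\le N$, the two laws of $(\zeta_S,Y)$ are within total variation distance $E_P\{q1(\rho\ne0)\}$.*

*Proof.* Let $I_0=\{|D|\le1\}$ and $I_m=\{2^{m-1}<|D|\le2^m\}$ for $m\ge1$, and put $D_m=D1_{I_m}-\Pi(D1_{I_m})$. Each $D_m$ is null. For a constant $C_1$,
$$
\|D_m\|_\infty\le C_12^m,\qquad\|D_m\|_1\le C_12^mP(I_m),
$$
and $\sum_mD_m=D$, absolutely almost everywhere and in $L^1(P)$. With $y_m=8C_14^m$,
$$
\sum_m|D_m|/y_m\le1/4,\qquad\sum_my_m^3\|D_m\|_1\le C(1+\|D\|_7^7).
$$
Define
$$
s=q-|h|-\sum_m|D_m|/y_m\ge1/4,\qquad y_\pm=(f_0q+\delta gh\pm\rho)/s .
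$$
Write $[y]$ for the unit mass at $y$. Let $Q_\pm$ be $P(d\zeta)$ times the nonnegative measure
$$
(|h|\pm h)[0]+\sum_m\frac{(|D_m|\pm D_m)[y_m]+(|D_m|\mp D_m)[-y_m]}{2y_m}+s[y_\pm]. \tag{4}
$$
The mass of (4) is $q\pm h$, and its first moment is
$$
\pm D+f_0q+\delta gh\pm\rho=(f_0\pm\delta g)(q\pm h).
$$
Moreover,
$$
E(Y^4)\le\sum_my_m^3\|D_m\|_1+64\,\|f_0q+\delta gh\pm\rho\|_4^4,
$$
which is bounded as claimed by Hölder's inequality.

In $Q_+-Q_-$, the first two terms of (4) contribute null functions multiplied by fixed point masses. Their $(\zeta_S,Y)$-marginals vanish. The last term differs between the two laws only where $\rho\neq0$, and $s\le q$. □

### A3. *Proof of Theorem 2*

The upper bounds follow from Theorem 1 when $N>p$, and from the zero estimator when $N\le p$.

For the lower bounds, denote the first $p$ coordinates of $\zeta$ by $W_1,\ldots,W_p$. Put $W_A=\prod_{i\in A}W_i$ and $g=W_1\cdots W_p$. In each case we construct two models with regressions $f_0\pm\delta g$, where $f_0$ is fixed and has degree at most $p$, and transfer them to processes by Lemma 2. Multiplying $Y$ by a small constant, independent of $\delta$, places both in $\mathcal P_{p,N}$.

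The two truncated leading kernels then differ by a constant multiple of $\delta$ times the kernel of $x\mapsto\prod_{i\le p}\langle b_{i,K},x\rangle$. This kernel is nonzero for $K\ge K_0$. If the samples are at total variation distance $\Delta$, the triangle inequality shows that the maximum risk of any estimator is at least $c\delta(1-\Delta)$.

*The cases $N<p$ and $N\ge2p$.* If $N<p$, then $g$ is null. Lemma 3 with $q=1$, $h=f_0=0$, $\delta=1$ and $D=g$ gives $\Delta=0$.

If $N\ge2p$, take $\zeta\sim P$ and $Y=\pm\delta g+\epsilon$, with $\epsilon$ independent standard normal. The Kullback–Leibler divergence between the samples is at most $2n\delta^2$, so $\delta=n^{-1/2}/2$ gives $\Delta\le1/2$.

For the remaining cases, let $W$ be standard normal. Choose a linear combination $B$ of the indicators of $[-1,1]$ and $[-2,2]$ such that $EB(W)=1$ and $E\{W^2B(W)\}=0$, and put $e=1-B$. Then
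$$
e(W),\quad We(W),\quad WB(W),\quad W^2B(W)\qquad\text{all have mean zero.} \tag{5}
$$

*The case $p<N<2p$.* Here $2\le r\le p$. Consider an $r\times r$ array $(z_{lj})$ of independent standard normals. Let $\chi_j$ be the multiple of $1(\min_l|z_{lj}|\ge1)$ that has mean one, and define
$$
F=\sum_{j=1}^r\prod_{l=1}^rz_{lj},\qquad
w=\sum_{j=1}^r\frac{\chi_j\prod_{i<j}(1-\chi_i)}{\prod_lz_{lj}} .
$$
The function $w$ is bounded. We claim that, for any set $S$ of at most $r-1$ entries,
$$
E(w\mid z_S)=0,\qquad E(Fw\mid z_S)=1. \tag{6}
$$
The $j$th term of $w$ is odd in every entry of column $j$, and so is its product with the $i$th term of $F$ for $i\ne j$. Since $S$ omits an entry of that column, all these terms have conditional mean zero. The remaining terms of $Fw$ sum to $1-\prod_j(1-\chi_j)$. This has conditional mean one, because $S$ omits an entire column. Thus (6) holds.

Let $d=p-r$. For each $A\subset\{1,\ldots,d\}$, take a separate array from the unused coordinates of $\zeta$, with associated functions $F_A$ and $w_A$. Put
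$$
u_A=\prod_{i\in A}e(W_i)\prod_{i\le d,\,i\notin A}W_iB(W_i),\qquad\vartheta=W_{d+1}\cdots W_p .
$$
Each $u_A$ is bounded, and $e+B=1$ gives
$$
\vartheta\sum_AW_Au_A=g. \tag{7}
$$
Define $f_0=\sum_AW_AF_A$, which has degree $p$, and the bounded function $H=\sum_Au_Aw_A$. With $c_1=(1+2\|H\|_\infty)^{-1}$, set
$$
q=1,\qquad h=-\delta\vartheta\,1(|\delta\vartheta|\le c_1)\,H,\qquad D=\delta(g-\vartheta f_0H).
$$
Then $|h|\le1/2$, and $\|D\|_7$ is bounded uniformly in $\delta\le1$. To see that $h$ and $D$ are null, fix $S$ with $|S|\le N$.

If $S$ omits some $W_i$ with $i>d$, both functions are odd in that variable. If it omits some $W_i$ with $i\le d$, then in every term the factor depending on $W_i$ is $W_i$ itself or one of the functions in (5). In either event the conditional means vanish.

Otherwise $S$ contains all the $W_i$, and hence at most $N-p=r-1$ other coordinates. By (6) and the independence of the arrays,
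$$
E(w_A\mid\zeta_S)=0,\qquad E(F_{A'}w_A\mid\zeta_S)=1(A=A').
$$
The first identity handles $h$. The second, together with (7), handles $D$.

Lemma 3 therefore applies, and $\rho$ vanishes unless $|\delta\vartheta|>c_1$. Take $\delta=c_1(4\log n)^{-r/2}$. Then $\rho\ne0$ requires one of $r$ standard normals to exceed $2(\log n)^{1/2}$ in absolute value. This has probability at most $2rn^{-2}$, so $\Delta\le2r/n$, as required.

*The case $N=p$.* We now need $\rho=0$, and so cannot truncate. For $m\ge0$, put
$$
e_m(x)=1(|x|\ge m)-B(x)\operatorname{pr}(|W|\ge m),\qquad d_m=e_m-e_{m+1}.
$$
These functions are even and uniformly bounded, and have mean zero. Also $e_0=e$, $e_m\to0$ pointwise, and
$$
E|e_m(W)|+E|d_m(W)|\le Ce^{-m^2/2},\qquad|xd_m(x)|\le(m+2)|d_m(x)|,\qquad\sum_m|d_m|\le C. \tag{8}
$$
Expand $\prod_{i\le p}\{e(W_i)+B(W_i)\}$, and telescope the term $\prod_ie_0(W_i)$ over $m$. This gives
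$$
1=\sum_{A}\prod_{i\in A}e(W_i)\prod_{i\notin A}B(W_i)+\sum_{m\ge0}\sum_{i=1}^pd_m(W_i)\prod_{l<i}e_{m+1}(W_l)\prod_{l>i}e_m(W_l),
$$
where $A$ now ranges over the proper subsets of $\{1,\ldots,p\}$. Multiplying by $g$ yields
$$
g=\sum_\tau W_{A(\tau)}u_\tau , \tag{9}
$$
with terms of two types:

(i) $A(\tau)=A$, $m(\tau)=0$ and $u_\tau=\prod_{i\in A}e(W_i)\prod_{i\notin A}W_iB(W_i)$;

(ii) $A(\tau)=\{1,\ldots,p\}\setminus\{i\}$, $m(\tau)=m$ and $u_\tau=W_id_m(W_i)\prod_{l<i}e_{m+1}(W_l)\prod_{l>i}e_m(W_l)$.

Take a separate coordinate $Z_A$ for each proper subset $A$, and let $f_0=\sum_AW_AZ_A$. With $\varphi$ the standard normal density, put
$$
\omega_m(z)=\operatorname{sgn}(z)\,1(|z|\ge m/4)/\{2\varphi(m/4)\}.
$$
Then $E\{W\omega_m(W)\}=1$ and $\|\omega_m\|_\infty\le Ce^{m^2/32}$, while Mills' inequality gives $E|\omega_m(W)|\le C/(1+m)$. Define
$$
H=\sum_\tau u_\tau\,\omega_{m(\tau)}(Z_{A(\tau)}),
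$$
and let $\bar H$ be the sum of the absolute values of these terms.

By (8), a term with index $m$ has $L^8(P)$ norm at most $C(1+m)e^{-m^2/16+m^2/32}$. Thus $\bar H\in L^8(P)$, which also justifies the termwise integrations below.

Next, $E(\bar H\mid\zeta_S)$ is bounded whenever $|S|\le p$. There are finitely many terms of type (i), all bounded. If $S$ omits some $W_l$, a term of type (ii) contributes at most $C(1+m)e^{-m^2/2+m^2/32}$. If $S$ consists of $W_1,\ldots,W_p$, it contributes at most $C|d_m(W_i)|$. Both bounds have uniformly bounded sums. Hence $\Pi\bar H$ is bounded.

Fix $\delta=(1+2\|\Pi\bar H\|_\infty)^{-1}$, and set
$$
q=1+\delta(\bar H-\Pi\bar H),\qquad h=-\delta H,\qquad D=\delta g(q-1)+\delta(g-f_0H).
$$
Then $q\ge1/2+|h|$, $q-1$ is null, $q\in L^8(P)$, $D\in L^7(P)$ and $\rho=0$. Each term of $H$ is a product of $p+1$ independent centred factors, so $h$ is null. It remains to show that $D$ is null.

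The function $q$ is even in every coordinate, so $g(q-1)$ is odd in every $W_i$. Its conditional mean given $W_1,\ldots,W_p$ vanishes because $q-1$ is null. Hence $g(q-1)$ is null.

Finally, $f_0H$ is the sum over $\tau$ and $A'$ of the terms
$$
W_{A'}u_\tau\,Z_{A'}\,\omega_{m(\tau)}(Z_{A(\tau)}).
$$
Those with $A'=A(\tau)$ are odd in every $W_i$. By (9), their conditional means given $W_1,\ldots,W_p$ sum to $g$. Their sum therefore differs from $g$ by a null function.

A term with $A'\ne A(\tau)$ has conditional mean zero unless $S$ contains both $Z_{A'}$ and $Z_{A(\tau)}$. In that event $S$ omits at least two of the $W_l$. For type (i), the factor in every $W_l$ is centred, by (5). For type (ii), this is true for every $l\ne i$. So the conditional mean vanishes in that event too.

Thus $D$ is null, and Lemma 3 gives $\Delta=0$ with a fixed $\delta>0$. □

### A4. *Proof of Theorem 3*

We construct a quadratic form $F$ in $84$ normal coordinates that can absorb a small multiple of $W_1W_2$, without changing the joint law of the response and any three coordinates.

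If $z_1,\ldots,z_4$ are independent standard normals, then $z_1z_2+z_3z_4$ has the Laplace density $e^{-|x|}/2$. A *group* consists of five variables $(V,V',L_1,L_2,L_3)$. Under its reference law $\mu$ they are independent, with $V,V'$ standard normal and the $L_i$ Laplace. The group contributes
$$
VV'/4+L_1+L_2+L_3
$$
to $F$. For several groups, $F$ denotes the sum of their contributions.

Given all the variables, we replace each $L_i$ by four coordinates, drawn independently of everything else from the conditional normal law given $z_1z_2+z_3z_4=L_i$. A group then has $14$ coordinates, and $F$ is quadratic in them. Any three coordinates arise from at most three variables through a fixed Markov kernel. It therefore suffices to work with the variables.

*Step 1: one group.* For $|\theta|\le1/36$ we construct probability laws $\kappa_\theta$ with the following properties:

(a) under $\kappa_\theta$, the joint law of $F-\theta$ and any single variable does not depend on $\theta$;

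(b) $F$ has the same law under $\kappa_0$ as under $\mu$;

(c) $d\kappa_\theta/d\mu\le C$ and $|d\kappa_\theta/d\mu-d\kappa_0/d\mu|\le C|\theta|$.

Let $(V,V')$ have density $(1+36\theta vv')/4$ on $[-1,1]^2$. Both marginals are uniform, and $E(VV'/4)=\theta$. Hence $t=1/2+\theta-VV'/4$ lies in $(0,1)$ and has mean $1/2$.

We split $t$ by the familiar device of adding a uniform variable modulo one. Let $\ell_1$ be an independent uniform variable on $(0,1)$, and put
$$
\ell_2=(t-\ell_1)\bmod1,\qquad\ell_3=-1(\ell_1>t).
$$
Then $\ell_1+\ell_2+\ell_3=t$. The variable $\ell_2$ is uniform, and $\ell_3$ equals $0$ or $-1$ with equal probabilities. Thus none of the five marginal laws of $V,V',\ell_1,\ell_2,\ell_3$ depends on $\theta$.

Draw an independent group from $\mu$, marked by tildes, and set
$$
L_1=\ell_1+\tilde L_1+\tilde V\tilde V'/4-1/2,\qquad L_2=\ell_2+\tilde L_2,\qquad L_3=\ell_3+\tilde L_3 .
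$$
This defines $\kappa_\theta$. Since $F=\theta+\tilde F$, properties (a) and (b) follow.

For (c), let $\varrho_i$ be the density of $L_i-\ell_i$. Because $E\exp(|\tilde V\tilde V'|/4)<\infty$, each $\varrho_i$ is Lipschitz with $|\varrho_i'(x)|\le\varrho_i(x)\le Ce^{-|x|}$ almost everywhere. Given $V$ and $V'$, the density of $(L_1,L_2,L_3)$ is
$$
\int_0^t\varrho_1(x_1-\ell)\varrho_2(x_2-t+\ell)\varrho_3(x_3)\,d\ell+\int_t^1\varrho_1(x_1-\ell)\varrho_2(x_2-t-1+\ell)\varrho_3(x_3+1)\,d\ell .
$$
This function and its Lipschitz constant in $t$ are at most $C\exp(-|x_1|-|x_2|-|x_3|)$. The density of $(V,V')$ relative to the normal law is bounded and uniformly Lipschitz in $\theta$. This proves (c).

*Step 2: a pair of groups.* Put $\eta=\mu-\kappa_0$ and $\nu=\mu\otimes\mu$, and define
$$
\nu_\theta=\kappa_\theta\otimes\mu+\eta\otimes\kappa_\theta+\eta\otimes\eta .
$$
Then $\nu_\theta$ has mass one, $\nu_0=\nu$, and (c) gives $|d\nu_\theta/d\nu-1|\le C|\theta|$. For each of the ten variables $x$, we claim that
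$$
(F,x)\text{ under }\nu_\theta\ \text{ has the same law as }\ (F+\theta,x)\text{ under }\nu. \tag{10}
$$
By (a), the images under $(F-\theta,x)$ of the first two terms of $\nu_\theta$ do not depend on $\theta$. The image of $\eta\otimes\eta$ is zero: one of the two groups does not contain $x$, and by (b) the image of $\eta$ under that group's contribution to $F$ is zero. This proves (10).

*Step 3: three pairs.* For $0\le\theta\le\theta_0$, define
$$
Q_\theta=\nu_{-\theta}\otimes\nu\otimes\nu,\qquad
Q_{-\theta}=\nu\otimes\nu_\theta\otimes\nu+\nu\otimes\nu\otimes\nu_\theta-\nu_{-\theta}\otimes\nu_\theta\otimes\nu_\theta .
$$
Both have mass one and density $1+O(\theta)$, uniformly, relative to $Q_0=\nu^{\otimes3}$. They are therefore probability laws if $\theta_0$ is small enough.

Fix a set $S$ of the thirty variables. For $|\theta|\le\theta_0$, let $\Lambda_\theta$ be the law of $(F+\theta,x_S)$ under $Q_\theta$. We claim that
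$$
\Lambda_\theta=\Lambda_0\quad\text{if }|S|\le1,\qquad\qquad\Lambda_\theta+\Lambda_{-\theta}=2\Lambda_0\quad\text{if }|S|\le3. \tag{11}
$$
Call a pair of groups *exposed* if it contains at least two variables of $S$. By (10), a factor $\nu_a$ at an unexposed pair can be replaced by $\nu$, provided that $a$ is added to $F$. If no pair is exposed, these replacements give $\Lambda_{\pm\theta}=\Lambda_0$, which proves the first claim.

If $|S|\le3$, at most one pair is exposed. Let $M_i(a,b)$ be the law of $(F+b,x_S)$ when pair $i$ has law $\nu_a$ and the others have law $\nu$, and take $\theta\ge0$. If the first pair is exposed, the replacements give
$$
\Lambda_\theta=M_1(-\theta,\theta),\qquad\Lambda_{-\theta}=\Lambda_0+\Lambda_0-M_1(-\theta,\theta).
$$
If the second pair is exposed, they give
$$
\Lambda_\theta=\Lambda_0,\qquad\Lambda_{-\theta}=M_2(\theta,-\theta)+\Lambda_0-M_2(\theta,-\theta).
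$$
The third pair is treated like the second. This proves (11).

*Step 4: the two models.* Let $W_1$ and $W_2$ be independent standard normals, and put
$$
\Theta=\delta W_1W_2\,1(|\delta W_1W_2|\le\theta_0).
$$
Given $(W_1,W_2)$, draw the six groups from $Q_\Theta$. Select any three of the resulting $32$ variables.

If both $W_1$ and $W_2$ are selected, only one other variable is, and the first part of (11) applies. Otherwise $\Theta$ is symmetrically distributed given the selected $W_i$, if any, and the second part applies. In both cases, the joint law of $F+\Theta$ and the selected variables equals the joint law of $F$ and those variables under the product reference law.

Passing to coordinates gives $\zeta\in\mathbb R^{86}$, with $\zeta_1=W_1$ and $\zeta_2=W_2$. For every $|S|\le3$, the pair $(\zeta_S,F+\Theta)$ has the law that $(\zeta_S,F)$ has under $P$. In particular, any three coordinates are independent standard normal. Moreover,
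$$
\operatorname{pr}(\Theta\ne\delta W_1W_2)\le\operatorname{pr}\{(W_1^2+W_2^2)/2>\theta_0/\delta\}=e^{-\theta_0/\delta}.
$$
Adding an independent error to both responses cannot increase their total variation distance. Apply Lemma 2 to $Y=F+\epsilon$ under $P$, and to $Y=F+\delta W_1W_2+\epsilon$ under the law just constructed. This proves the theorem, with $f^\circ(x)=F(\langle b_3,x\rangle,\ldots,\langle b_{86},x\rangle)$. □
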